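# The Price of Ranking Policies from Contextual Bandit Data

Claude

*Autonomous unpublished manuscript*

Adaptive weighting estimates the difference between two policies from $T$ rounds of contextual bandit data, using weights tailored to that pair. We ask whether such comparisons can be merged, without loss, into one value per policy or even one ordering. We consider pairs whose difference adaptive weighting estimates at rate $T^{-1/2}$. Rewards are bounded, and assignment probabilities have a floor of order $t^{-\alpha}$ with $0<\alpha<1$. The analyst sees all assignment probabilities but not the rule that updated them.

We show that merging has a polynomial cost. In the worst case over agents and context spaces, a ranking of all policies can order one pre-specified pair with vanishing error at gap $T^{-\beta}$ if $\beta<\max\{(1-\alpha)/2,\,1/4\}$, and cannot if $\beta$ is larger. For deterministic policies, $1/3$ replaces $1/4$. Between this threshold and $1/2$, we determine the limiting error probability up to a universal constant factor. The cost disappears when assignment probabilities are fixed in advance. Thus, for $\alpha\le1/2$, any method that improves on the exponent of unweighted inverse propensity scoring must give up transitivity.

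Key words: contextual bandits, policy comparison, adaptive weighting, transitivity, minimax lower bounds

## 1. Introduction

The log of an adaptive experiment is often reused to compare treatment policies. The natural summary of such an analysis is a score for each policy, from which any comparison can be read off. A fitted reward model, a reweighted dataset and a policy learning objective are all summaries of this kind.

Adaptive weighting proceeds differently. The manuscript *Retrospective Inference for Stochastic Contextual Bandits* (henceforth RI) discounts each round according to a surrogate for the variance of its score. To compare two policies, RI computes this surrogate for their difference (see its Sections 4.3 and 5). Different pairs therefore rely on different rounds, and the estimated differences need not sum to zero around a cycle.

One might expect a better estimator to remove this inconsistency. For non-adaptive experiments it does: a single pooled estimator matches the variance bound of every pair. We show that for adaptive experiments no repair is possible. The lower bound applies to every procedure whose comparisons are free of cycles, whether or not it uses weights or reports numerical values. The procedure is judged on a single pair, fixed before the experiment but not disclosed to it. We do not ask for simultaneous correctness.

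The table gives the gap that can be resolved with vanishing error, up to factors $T^{o(1)}$, under the assumptions of Section 4.1. The first two rows are upper bounds, and the last two are sharp.

| Output | Experiment | Resolvable gap |
|---|---|---|
| A separate comparison for each pair | adaptive | $T^{-1/2}$ |
| A ranking of all policies | non-adaptive | $T^{-1/2}$ |
| A ranking of all policies | adaptive | $T^{-\max\{(1-\alpha)/2,\ 1/4\}}$ |
| A ranking of deterministic policies | adaptive | $T^{-\max\{(1-\alpha)/2,\ 1/3\}}$ |

The exponent $(1-\alpha)/2$ is that of unweighted inverse propensity scoring. When the floor decays slowly, requiring a ranking therefore removes the entire polynomial gain from adaptive weighting. A fixed positive error probability does permit a better exponent, and we quantify this as well.

Section 2 sets up the problem, and Section 3 describes the estimators behind our upper bounds. Section 4 states the results, Section 5 constructs the hard experiments, and Section 6 concludes. Proofs are in the Appendix.

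### 1.1. Related Literature

Variance-stabilizing weights were developed by Luedtke and van der Laan (2016) and Hadad et al. (2021). They were carried over to contextual bandits by RI, Zhan et al. (2021) and Bibaut et al. (2021). More recently, Whitehouse et al. (2026) treat the difference between the best policy in a class and a baseline, and Shen et al. (2026) prove efficiency under a target-specific stability condition. For non-adaptive logs, pooling assignment probabilities across rounds goes back to Veach and Guibas (1995); see also Agarwal et al. (2017) and Kallus et al. (2021). Jeunen and Ustimenko (2024) advocate pairwise evaluation under a fixed logging policy. Their inverse propensity estimate for a pair is still a difference of two value estimates.

Existing lower bounds for evaluation concern one target at a time. This includes those for policy values (Wang et al. 2017, Lee and Ma 2024) and for coordinates of adaptive linear models (Khamaru et al. 2021, Lin et al. 2023). Such bounds cannot give our result, because each of our targets can be estimated at rate $T^{-1/2}$. Zhan et al. (2024) obtain the exponent $(1-\alpha)/2$ for policy learning when only the floor is guaranteed. We show that it can persist for rankings even when the log holds enough information to settle the comparison.

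Cycles among pairwise rank tests are well known (Brown and Hettmansperger 2002), and Fey and Clarke (2011) prove an Arrow-type impossibility theorem for rank-based procedures. Bickel and Ritov (2003) ask when one nonparametric estimate is efficient for many functionals. Our proof combines the Condorcet cycle with the standard comparison of mixtures (Tsybakov 2009). To our knowledge, no earlier work shows that adaptive data collection separates the rates for comparing and for ranking policies.

## 2. Problem Formulation

There are $K\ge2$ arms. Contexts $X_t\sim P$ and potential rewards $Y_t(w)\in[-1,1]$ are iid over rounds $t=1,\dots,T$, with conditional means $\mu(x,w)$. An *agent* maps the history $H_{t-1}$ to assignment probabilities $e_t(x,w)>0$. It draws $W_t$ from $e_t(X_t,\cdot)$ and observes $Y_t=Y_t(W_t)$. The agent is *non-adaptive* if the functions $e_t$ do not depend on the history. The *log* consists of $H_T$, the entire functions $e_1,\dots,e_T$, and $P$.

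Write $\langle F\rangle=\int\sum_wF(x,w)\,dP(x)$. A policy $\pi$ assigns arm $w$ with probability $\pi(x,w)$ and has value $Q(\pi)=\langle\pi\mu\rangle$. For a contrast $f=\pi'-\pi$ with $\langle f^2\rangle>0$, define

$$Q(f)=\langle f\mu\rangle,\qquad v_t(f)=\langle f^2/e_t\rangle,\qquad I_T(f)=\sum_{t=1}^T\frac1{v_t(f)}. \tag{1}$$

The quantity $v_t$ is the variance surrogate of RI. We call $I_T$ the *information* for the pair. Note that $\langle f^2\rangle\le2$.

Throughout, $\Pi$ is either the class of all policies (the *randomized case*) or the class of all deterministic policies (the *deterministic case*). A *ranking rule* maps the log and an independent random seed to a relation $\succ$ on $\Pi$ that has no cycles. Ties and incomparable pairs are allowed. On finite context spaces, we assume that the event $\pi'\succ\pi$ is jointly measurable in the log, the seed and the pair. Every estimate $\widehat Q:\Pi\to\mathbb R$ gives a ranking rule by sorting.

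## 3. Weighting Schemes

Let $h_t(x,w)\ge0$ be weights determined by $H_{t-1}$, with unspent weight $\bar h=1-\sum_th_t\ge0$. Our upper bounds use the estimator

$$\widehat Q_h(f)=\sum_{t=1}^T\frac{h_t(X_t,W_t)\,f(X_t,W_t)}{e_t(X_t,W_t)}\,Y_t. \tag{2}$$

We write $\|\cdot\|_2$ for the root mean square of a random variable.

**Proposition 1.** *For every contrast $f$,*

$$\|\widehat Q_h(f)-Q(f)\|_2\le\Big(\mathbb E\sum_t\langle h_t^2f^2/e_t\rangle\Big)^{1/2}+\big\|\langle|f|\bar h\rangle\big\|_2. \tag{3}$$

*Moreover, for every nonempty set $S$ of rounds,*

$$\Big\langle\frac{f^2}{\sum_{t\in S}e_t}\Big\rangle\le\frac1{\sum_{t\in S}1/v_t(f)}. \tag{4}$$

### 3.1. Weights That Depend on the Pair

For a budget $n>0$, *pairwise weights* are

$$h_t=\min\Big\{\frac1{n\,v_t(f)},\ 1-\sum_{t'<t}h_{t'}\Big\}.$$

These are RI's non-contextual `propscore` weights, computed with the exact surrogate and stopped when the budget is reached. Because they depend on $f$, the estimate is not linear in $f$.

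### 3.2. Weights Shared by All Policies

If $h$ does not depend on the target, then $\widehat Q_h(\pi'-\pi)=\widehat Q_h(\pi')-\widehat Q_h(\pi)$, and we obtain a ranking. We use four such schemes.

- *Uniform weights* are $h_t=1/T$.
- *Pooled weights* are $h_t=e_t/\sum_{t'\le T}e_{t'}$. We use them only for non-adaptive agents.
- *Capped weights* are $h_t=\min\{e_t/n,\ 1-\sum_{t'<t}h_{t'}\}$, computed separately at each $(x,w)$.
- *Deadline weights* follow the capped weights through round $T-r$. They then divide the remaining weight at each $(x,w)$ equally among the last $r$ rounds.

The last two are variants of the stick-breaking idea of Hadad et al. (2021).

## 4. Main Results

### 4.1. Assumptions

Fix $K\ge2$, $\alpha\in(0,1)$ and $\gamma\in(0,1]$. An *instance* consists of a context space, a distribution of contexts and rewards, an agent, and two policies $\pi,\pi'\in\Pi$. All are fixed before the experiment, and all may depend on $T$. The instance is *regular* if it satisfies both of the following conditions.

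**Assumption 1 (Floor).** *For all $t,x,w$, we have $e_t(x,w)\ge t^{-\alpha}/K$.*

**Assumption 2 (Information).** *Almost surely, $I_T(\pi'-\pi)\ge\gamma T$.*

On a regular instance, the comparison itself is easy. The following benchmark is essentially known.

**Proposition 2.** *On every regular instance, pairwise weights with $n=\gamma T$ estimate $Q(\pi')-Q(\pi)$ with mean squared error at most $1/(\gamma T)$. If the agent is non-adaptive, pooled weights satisfy the same bound.*

In particular, the sign of the pairwise estimate is correct with probability tending to one at every gap $T^{-\beta}$ with $\beta<1/2$.

### 4.2. The Resolution of Rankings

Define the minimax error probability

$$R_T(\Delta)=\inf_{\succ}\ \sup\ \Pr(\text{not }\pi'\succ\pi).$$

The infimum is over ranking rules, and the supremum is over regular instances with $Q(\pi')-Q(\pi)\ge\Delta$. Let $\beta_\Pi=1/4$ in the randomized case and $\beta_\Pi=1/3$ in the deterministic case. For integers $L\ge1$, set

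$$\beta^*=\max\Big\{\frac{1-\alpha}2,\ \beta_\Pi\Big\},\qquad\beta_L=\frac{1-\alpha}2+\frac\alpha{2(L+1)}.$$

**Theorem 1 (Lower bound).** *Fix $L\ge1$ and let $b=\max\{\beta_L,\beta_\Pi\}$. There is a constant $c=c(K,\alpha,L)>0$ such that, for all sufficiently large $T$,*

$$R_T(cT^{-b})\ge\frac1{2L+3}.$$

*The bound already holds for experiments with $L+1$ batches, rewards in $\{-1,1\}$, and $O(T^{1/2+b})=o(T)$ contexts.*

For example, take $\alpha=1/2$ and two batches. Every ranking rule fails with probability at least $1/5$ on some pair with gap of order $T^{-3/8}$. The pairwise estimate for that same pair has error of order at most $T^{-1/2}$.

**Theorem 2 (Sharp threshold).** *If $0<\beta<\beta^*$, then $R_T(T^{-\beta})\to0$. If $\beta^*<\beta<1/2$ and $\delta=(2\beta-1+\alpha)/\alpha$, then*

$$\frac\delta5\le\liminf_{T\to\infty}R_T(T^{-\beta})\le\limsup_{T\to\infty}R_T(T^{-\beta})\le3\delta.$$

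**Corollary 1 (Value estimates).** *Consider all procedures that compute a function $\widehat Q:\Pi\to\mathbb R$ from the log. Over regular instances, the minimax root mean squared error of $\widehat Q(\pi')-\widehat Q(\pi)$ is $T^{-\beta^*+o(1)}$. If $\beta_\Pi>(1-\alpha)/2$, it is of exact order $T^{-\beta_\Pi}$.*

We outline the proof of Theorem 1 for two batches. The first batch tries arm 1 occasionally at every context. The second tries it often at contexts that the agent has *opened*, and rarely elsewhere. Two kinds of pairs then have high information. Nearby policies can be compared using the first batch, and policies that differ only at opened contexts can be compared using the second.

The agent selects contexts so that a real effect at the closed contexts shows up as a pattern in the first-batch noise at the opened ones. Two small steps along this pattern each look like a pre-specified improvement. Two large random steps at the opened contexts then return to the starting policy. These steps are noisy enough to conceal the pattern, and a small bonus makes them improvements too. A ranking must miss one of the four steps. With more batches, the return is divided among several time scales, which allows larger gaps.

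**Remark 1.** When $K=2$, we have $f(x,2)=-f(x,1)$. A power of $\sum_wf^2(x,w)/e_t(x,w)$, normalized over time separately at each context, therefore does not depend on $f$ wherever $f\ne0$. Consequently, the contextual estimators of Zhan et al. (2021) are linear in the contrast, as is RI's subgroup estimator with one subgroup per context. Here we assume that the regression adjustment does not depend on the contrast. By Corollary 1, both are polynomially worse than pairwise non-contextual weighting in the worst case over regular instances. This does not contradict RI's efficiency comparison, which assumes a fixed number of subgroups and convergent weights.

## 5. The Hard Experiments

Fix $L$ and $b$ as in Theorem 1, and note that $1/4\le b<1/2$. Put

$$s=\frac1{L+1},\qquad\eta=T^{2b-1},\qquad\epsilon_j=\eta^{(j-1)/L}\quad(1\le j\le L+1).$$

We will choose small constants $\theta\le1/16$ and $\sigma$, in that order. Let $a=\sqrt{\theta\eta}$ in the randomized case and $a=\theta\eta$ in the deterministic case. Set

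$$\kappa=\frac{\sigma T^{-b}}a,\qquad G=\lceil T\sqrt\eta\,\rceil,\qquad M=\Big\lceil\frac1{s^2\kappa a}\Big\rceil,\qquad\Delta=\frac1{4M}.$$

The inequalities $b\ge\beta_L$ and $b\ge\beta_\Pi$, and the definition of $M$, give respectively

$$T^{-\alpha}\le\eta^{1+1/L},\qquad\kappa\le\sigma/\theta,\qquad s^2\kappa a/8\le\Delta\le s^2\kappa a/4. \tag{5}$$

**Data Generating Process.** There are $G$ *ordinary* contexts, each of probability $1/(2G)$, and $M$ *auxiliary* contexts, each of probability $1/(2M)$. Before the experiment, each ordinary context $x$ independently receives a uniform sign $d_x$ and an independent uniform variable $u_x\in(0,1)$.

Rewards lie in $\{-1,1\}$. Arm 1 has mean $\kappa d_x\mathbf 1[u_x>1-s]$ at an ordinary context and mean $1/2$ at an auxiliary context. All other arms have mean zero.

**Batches.** Let $r_0=T$, $r_j=\lceil T\epsilon_j/2\rceil$ for $1\le j\le L$, and $r_{L+1}=0$. Batch $j$ consists of the rounds $T-r_{j-1}<t\le T-r_j$. Put $\rho_t=\max\{\eta,t^{-\alpha}\}$ in batch 1 and $\rho_t=t^{-\alpha}$ afterwards.

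At an *open* context, every arm has probability $1/K$. At a *closed* context, arm 1 has probability $\rho_t/K$ and the other arms share the rest equally. Assumption 1 therefore holds. Auxiliary contexts are always open. Ordinary contexts start closed, and once opened they stay open. The *type* $\tau_x$ is $j\le L$ if $x$ is opened at the end of batch $j$, and is $L+1$ if $x$ is never opened.

**Agents.** Suppose that $x$ is closed throughout batch $j$. Taking products over the rounds in batches $1,\dots,j$ with $X_t=x$ and $W_t=1$, define

$$\Lambda_j^\pm=\prod(1\pm\kappa Y_t),\qquad E_j=\frac{\Lambda_j^++\Lambda_j^-}2,\qquad O_j=\frac{\Lambda_j^+-\Lambda_j^-}2,$$

with $O_0=0$. Let $Z_j$ be $2(O_j-O_{j-1})$ clipped to $[-1,1]$. The *adaptive agent* opens $x$ at the end of batch $j\le L$ if

$$u_x\le q_j:=\frac s2\sum_{k=1}^j(1+d_xZ_k). \tag{6}$$

The *fixed agent* uses the threshold $sj/2$ instead, so its types are determined before the experiment. Both sequences of thresholds are nondecreasing and at most $Ls=1-s$. Hence every ordinary context that is opened has mean reward zero on all arms.

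The *record* of an ordinary context consists of its type and its observed arms and rewards. Let $\mathcal D$ contain $X_1,\dots,X_T$, all records, and the observations at auxiliary contexts. The log is a function of $\mathcal D$.

**Lemma 1 (Law of the log).** *There are constants $m,C$, depending only on $\alpha$, $L$ and the choice of $\Pi$, such that the following statements hold when $\kappa m\le1/4$.*

*(a) After averaging over $(d_x,u_x)_x$, the law of $\mathcal D$ is the same under both agents.*

*(b) Under the adaptive agent, the signs $d_x$ are independent given $\mathcal D$.*

*(c) Let $\zeta_x=\mathbb E[d_x\mid\mathcal D]$ under the adaptive agent. There is a $\mathcal D$-measurable event $\mathcal E$, with probability tending to one, such that*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_x\zeta_x^2/\epsilon_{\tau_x}\Big]\le C\kappa^2T\eta.$$

**Policies.** Our policies use only arms 1 and 2, so we identify a policy with its probability $\pi(x)$ of choosing arm 1. The next lemma supplies a short loop of such probabilities at one context. Write $\mathrm{Hel}^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$.

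**Lemma 2 (Loops).** *Let $\epsilon=\theta\eta$ and $\epsilon\le\epsilon'\le1/16$. For each sign $d$ there is a random vector $(A_0,A_1,A_2,A_3)$ with the following properties. It takes values in $[0,1]^4$ in the randomized case and in $\{0,1\}^4$ in the deterministic case.*

*(a) The law of $(A_0,A_1,A_2)$ does not depend on $\epsilon'$. The law of $(A_1,A_0)$ under $d$ equals that of $(A_1,A_2)$ under $-d$.*

*(b) For $i=1,2$, we have $\mathbb E[A_i-A_{i-1}]=ad$ and $\mathbb E(A_i-A_{i-1})^2=\epsilon$. Both $\mathbb E(A_3-A_2)^2$ and $\mathbb E(A_0-A_3)^2$ are at most $4\epsilon'$.*

*(c) Between $d=1$ and $d=-1$, the value of $\mathrm{Hel}^2$ is at most $24a^2/\epsilon$ for the pair $(A_1,A_2)$. It is at most $24a^2/\epsilon'$ for each of the pairs $(A_2,A_3)$ and $(A_3,A_0)$.*

Given types and signs, draw these vectors independently across ordinary contexts, using $\epsilon'=\theta\epsilon_{\tau_x}$. Define $\pi_0(x)=A_0$ and $\pi_1(x)=A_1$. For $2\le i\le2L+2$, define

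$$\pi_i(x)=\begin{cases}A_2&\text{if }\tau_x\le L\text{ and }i\le2\tau_x,\\ A_3&\text{if }\tau_x\le L\text{ and }i=2\tau_x+1,\\ A_0&\text{otherwise.}\end{cases} \tag{7}$$

On the auxiliary contexts, a policy has a *level* $k$. In the randomized case it chooses arm 1 with probability $k/M$ at each of them. In the deterministic case it chooses arm 1 at exactly the first $k$. In both cases, each level adds $\Delta$ to the value. We give $\pi_0,\dots,\pi_{2L+2}$ the levels

$$2L,\ L,\ 0,\ 1,\ 2,\ \dots,\ 2L. \tag{8}$$

Thus $\pi_{2L+2}=\pi_0$. Under the adaptive agent this cycle depends on the data. Appendix D shows that each of its steps, taken together with the log, is nevertheless close in distribution to a pre-specified comparison in a regular instance.

## 6. Conclusion

Under adaptive data collection, the dependence of evaluation weights on the pair being compared is necessary for their accuracy. Over the instances studied here, no scoring or ranking of all policies matches their rate, and Theorem 2 identifies the exponent that remains attainable.

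The lower bound is a worst-case statement. It uses a growing context space, a rich policy class, and agents whose undisclosed update rules are correlated with the rewards and with the pair of interest. It does not cover a short list of policies, or an analyst who knows the update rule. The price of ranking in those settings, and the exact error probability in Theorem 2, are left open.

## Appendix

### A: Upper Bounds

*Proof of Proposition 1.* Given $H_{t-1}$, the $t$-th term of (2) has mean $\langle h_tf\mu\rangle$ and second moment at most $\langle h_t^2f^2/e_t\rangle$. On every sample path, these means sum to $Q(f)-\langle\bar hf\mu\rangle$. Orthogonality of martingale differences and the triangle inequality give (3).

By the Cauchy–Schwarz inequality, at every $(x,w)$,

$$\frac{(\sum_{t\in S}v_t^{-1})^2}{\sum_{t\in S}e_t}\le\sum_{t\in S}\frac{v_t^{-2}}{e_t}.$$

Multiply by $f^2$ and apply $\langle\cdot\rangle$. The right side becomes $\sum_{t\in S}v_t^{-1}$, which proves (4). ∎

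*Proof of Proposition 2.* For pairwise weights, Assumption 2 gives $\bar h=0$. Also $\sum_th_t^2v_t\le\sum_th_t/n=1/(\gamma T)$. For pooled weights, $\bar h=0$ and $\sum_t\langle h_t^2f^2/e_t\rangle=\langle f^2/\sum_te_t\rangle$, which is at most $1/(\gamma T)$ by (4). In both cases, (3) finishes the proof. ∎

Now run capped weights on rounds $1,\dots,t_0$, and let $U(x,w)\in[0,1]$ be the weight that remains. If $U(x,w)>0$, then $\sum_{t\le t_0}e_t(x,w)<n$. Hence $U\le n/\sum_{t\le t_0}e_t$. Using $h_t/e_t\le1/n$ and (4), we obtain

$$\sum_{t\le t_0}\langle h_t^2f^2/e_t\rangle\le\frac2n,\qquad\langle f^2U\rangle\le\frac n{\sum_{t\le t_0}1/v_t}. \tag{9}$$

**Lemma 3.** *There are weights, not depending on the policies, for which $\|\widehat Q_h(f)-Q(f)\|_2=O(T^{-\beta^*})$ uniformly over regular instances.*

*Proof.* By (3) and Assumption 1, uniform weights have mean squared error at most $2KT^{\alpha-1}$.

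For capped weights with $t_0=T$, (9) gives $\langle f^2\bar h\rangle\le n/(\gamma T)$. In the randomized case, Cauchy–Schwarz gives $\langle|f|\bar h\rangle\le\sqrt{Kn/(\gamma T)}$. Taking $n=T^{1/2}$ in (3) yields error $O(T^{-1/4})$. In the deterministic case $|f|=f^2$, and $n=T^{2/3}$ yields error $O(T^{-1/3})$. Use whichever of the uniform and capped schemes has the better exponent. ∎

**Lemma 4.** *For every $L\ge1$ and $\Delta>0$,*

$$R_T(\Delta)\le\frac1L+\frac{2+4K/\gamma}{\Delta^2T^{2\beta_L}}.$$

*Proof.* Let $\lambda=T^{\alpha/(L+1)}$ and $n=\lambda T^{1-\alpha}=T^{2\beta_L}$. Draw $J$ uniformly from $\{1,\dots,L\}$, independently of the log. Rank policies using deadline weights with $r=\lceil T\lambda^{1-J}\rceil$. Every possible value of $r$ satisfies $r\ge T\lambda^{1-L}=\lambda n$.

Given $J$, we have $\bar h=0$. By (3), (9) and Assumption 1, the mean squared error is at most

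$$\frac2n+\frac{KT^\alpha}r\,\mathbb E\langle f^2U\rangle. \tag{10}$$

Let $p=\langle f^2\rangle$, so that $v_t\ge p$ for all $t$. There are two good cases.

- If $r\le\gamma Tp/2$, the last $r$ rounds contribute at most $\gamma T/2$ to $I_T$. Then (9) gives $\langle f^2U\rangle\le2n/(\gamma T)$. Since $r\ge\lambda n$, the second term of (10) is at most $2K/(\gamma n)$.
- If $r\ge\lambda\gamma Tp/4$, use $\langle f^2U\rangle\le p$. The second term is then at most $4K/(\gamma n)$.

Consecutive candidates for $r$ have ratio at least $\lambda/2$. So at most one value of $J$ belongs to neither case. Chebyshev's inequality for the remaining values proves the lemma. ∎

### B: Proof of Lemma 1

Condition on $X_1,\dots,X_T$. Each agent treats an ordinary context using only that context's labels and past observations. Hence the triples consisting of $d_x$, $u_x$ and the record are independent across $x$. They are also independent of the auxiliary observations, whose law is the same for both agents. This proves (b).

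Fix $x$ and a possible record $\omega$. Let $\ell(\omega)=\prod_{t:X_t=x}\big(e_t(x,W_t)/2\big)$, where $e_t$ is determined by the type in $\omega$. Put $q_0=0$.

Under the adaptive agent, a record of type $j\le L$ is compatible exactly with $u_x\in(q_{j-1},q_j]$. All rewards are then fair signs, so

$$\Pr(\omega\mid d_x=d)=\ell(\omega)\,\frac s2\,(1+dZ_j). \tag{11}$$

A record of type $L+1$ is compatible with $u_x\in(q_L,1-s]$, where its probability is $\ell(\omega)$. It is also compatible with $u_x>1-s$, where its probability is $\ell(\omega)(E_{L+1}+dO_{L+1})$. Since $1-s=Ls$,

$$\Pr(\omega\mid d_x=d)=\ell(\omega)\,s\Big[\frac L2+E_{L+1}+d\Big(O_{L+1}-\frac12\sum_{k\le L}Z_k\Big)\Big]. \tag{12}$$

For the fixed agent, (11) and (12) hold with every $Z_k$ replaced by zero. The averages over $d$ agree, which proves (a).

By Bayes' rule,

$$\zeta_x=Z_{\tau_x}\quad\text{if }\tau_x\le L,\qquad\zeta_x=\frac{O_{L+1}-\frac12\sum_{k\le L}Z_k}{L/2+E_{L+1}}\quad\text{if }\tau_x=L+1. \tag{13}$$

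To prove (c), let $N_j$ be the sum of $\rho_t$ over batch $j$. We have $N_1\le T\eta+T^{1-\alpha}/(1-\alpha)$. For $j\ge2$, batch $j$ has at most $T\epsilon_{j-1}$ rounds, each with $\rho_t\le2T^{-\alpha}$. The first inequality in (5) therefore gives

$$N_j\le C_1T\eta\,\epsilon_j\qquad(1\le j\le L+1), \tag{14}$$

where $C_1=1+1/(1-\alpha)$.

Let $n_{x,j}$ count the rounds in batch $j$ in which $x$ arrives, is closed, and receives arm 1. Given the past, round $t$ is such a round with probability at most $\rho_t/G$. In particular, $\mathbb E\sum_xn_{x,j}\le N_j$.

Choose an integer $m$ with $(m+1)(1/2-b)>1$. Let $\mathcal E$ be the event that $\sum_jn_{x,j}\le m$ for every ordinary $x$. A union bound over contexts and sets of $m+1$ rounds gives

$$\Pr(\mathcal E^c)\le G\Big(\sum_jN_j/G\Big)^{m+1}\le T\big(C_1(L+1)\sqrt\eta\big)^{m+1}\to0.$$

On $\mathcal E$, changing one factor at a time shows that, for $j\le\tau_x$,

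$$|\Lambda_j^\pm-\Lambda_{j-1}^\pm|\le(1+\kappa)^m\kappa\,n_{x,j}\le2\kappa\,n_{x,j}.$$

Thus $2|O_j-O_{j-1}|\le4\kappa m\le1$, and no clipping occurs. The numerator in the second formula of (13) then equals $O_{L+1}-O_L$, and its denominator is at least $1/2$. For every type, it follows that $|\zeta_x|\le4\kappa n_{x,\tau_x}$, and so $\zeta_x^2\le16\kappa^2m\,n_{x,\tau_x}$. By (14),

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_x\zeta_x^2/\epsilon_{\tau_x}\Big]\le16\kappa^2m\sum_jN_j/\epsilon_j\le16mC_1(L+1)\,\kappa^2T\eta.\qquad∎$$

### C: Proof of Lemma 2

We use the standard facts that $\mathrm{Hel}^2$ is subadditive over product measures and does not increase under measurable maps. We also use $\mathrm{Hel}^2/2\le\mathrm{TV}\le\mathrm{Hel}$, where TV is total variation distance (Tsybakov 2009, Section 2.4).

*Randomized case.* Let $\xi,\xi'$ be independent with density $g(y)=\frac32(1-|y|)_+^2$. Put

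$$A_1=\frac12+\frac\xi4,\qquad A_0=A_1-ad,\qquad A_2=A_1+ad,\qquad A_3=A_1+\sqrt{\epsilon'}\,\xi'.$$

Since $a=\sqrt\epsilon\le\sqrt{\epsilon'}\le1/4$, these values lie in $[0,1]$, and (a) and (b) follow directly. For $(A_1,A_2)$, part (c) holds because $\mathrm{Hel}^2\le2=2a^2/\epsilon$.

The function $\sqrt g$ is absolutely continuous, and the square of its derivative has integral 3. Two translates of $g$ at distance $y$ therefore have $\mathrm{Hel}^2\le3y^2$. The pair $(A_2,A_3)$ is the image of

$$\big(\xi+4ad,\ \ \xi'-ad/\sqrt{\epsilon'}\big)$$

under an affine map that does not depend on $d$. Its two laws thus satisfy

$$\mathrm{Hel}^2\le3\big(64a^2+4a^2/\epsilon'\big)\le24a^2/\epsilon'.$$

Replacing $d$ by $-d$ handles $(A_3,A_0)$.

*Deterministic case.* Let $\xi$ be uniform on $[-1/2,1/2]$. Put

$$A_0=\mathbf 1[\xi>ad],\qquad A_1=\mathbf 1[\xi>0],\qquad A_2=\mathbf 1[\xi>-ad].$$

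Obtain $A_3$ by flipping $A_1$ independently with probability $\epsilon'$. Since $a=\epsilon$, parts (a) and (b) follow directly.

With the same randomness, the vectors for the two signs coincide unless $|\xi|\le a$, an event of probability $2a$. For $(A_1,A_2)$, this gives $\mathrm{Hel}^2\le4a=4a^2/\epsilon$.

Each of the four values of $(A_2,A_3)$ has probability at least $(1/2-a)\epsilon'\ge\epsilon'/4$ under either sign, and its two probabilities differ by at most $2a$. Each value therefore contributes at most $4a^2/\epsilon'$ to $\mathrm{Hel}^2$. The same argument applies to $(A_3,A_0)$. ∎

### D: Proof of Theorem 1

Fix a ranking rule. Its seed is independent of everything below and does not affect total variation distances.

Let $\mathbb P$ be the law obtained by running the adaptive agent and then forming the cycle (7)–(8) from the realized types and the signs $d_x$. Since $\succ$ has no cycles, there is an index $i\in\{1,\dots,2L+2\}$ with

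$$\mathbb P(\text{not }\pi_i\succ\pi_{i-1})\ge\frac1{2L+2}. \tag{15}$$

**Step 1: Pre-specified comparisons.** For each $i$ we define a law $\mathbb P_i$ of $(\mathcal D,\pi_{i-1},\pi_i)$. The auxiliary levels are always those in (8).

- For $i=1,2$, use the adaptive agent. At every ordinary context, let the pair be $(A_{i-1},A_i)$ drawn with sign $d_x$. By Lemma 2(a), this does not require knowing the type.
- For $i\ge3$, use the fixed agent. Form the pair by (7), using that agent's types and fresh uniform signs independent of everything else.

In each case the reward distribution, the agent and the pair can all be drawn before the experiment begins. So $\mathbb P_i$ is a mixture over instances.

**Step 2: Information.** Let $f=\pi_i-\pi_{i-1}$. Put $j=L+1$ if $i\le2$. Otherwise, define $j\le L$ by $i\in\{2j+1,2j+2\}$. In the latter case, (7) shows that $f$ is supported on contexts of type $j$ and auxiliary contexts.

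Levels change by at most $L$, and $L/M\le a$. So the auxiliary contexts contribute at most $\theta\eta$ to $\langle f^2\rangle$, for either policy class. By Lemma 2(b), the ordinary contexts contribute at most $4\theta\epsilon_j$ in expectation. Hence $\mathbb E_i\langle f^2\rangle\le5\theta\epsilon_j$.

If $i\le2$, then $v_t\le K\langle f^2\rangle/\eta$ in each of the $\lfloor T/2\rfloor$ rounds of batch 1. If $i\ge3$, the support of $f$ is open during the last $r_j\ge T\epsilon_j/2$ rounds, and $v_t=K\langle f^2\rangle$ in those rounds. In both cases, on every sample path,

$$I_T(f)\ge\frac{T\epsilon_j}{3K\langle f^2\rangle}.$$

By Markov's inequality, the right side is at least $T$ with probability at least $1-15K\theta$. The drawn instance is then regular.

**Step 3: Gaps.** If $i\ge3$, all arms have mean zero at contexts of type $j$, and the level rises by one. The gap is exactly $\Delta$.

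If $i\le2$, the gap is $S-L\Delta$, where

$$S=\frac\kappa{2G}\sum_x\mathbf 1[u_x>1-s]\,d_x\big(\pi_i(x)-\pi_{i-1}(x)\big).$$

The summands are iid. Lemma 2(b) gives $\mathbb E_iS=\kappa as/2$ and $\mathrm{Var}_i(S)\le\kappa^2\theta\eta/(4G)$. Since $a\ge\theta\eta$ and $\eta G\ge T\eta^{3/2}\ge T^{1/4}$,

$$\frac{\mathrm{Var}_i(S)}{(\mathbb E_iS)^2}\le\frac1{s^2\theta\eta G}\to0.$$

With probability tending to one, we therefore have $S\ge\kappa as/4\ge(L+1)\Delta$, where the last step uses (5). The gap is then at least $\Delta$.

**Step 4: Comparison with the cycle.** By Lemma 1(a), $\mathcal D$ has the same law under $\mathbb P$ and $\mathbb P_i$. Given $\mathcal D$, the pairs $(\pi_{i-1}(x),\pi_i(x))$ are independent across ordinary contexts under both laws, by Lemma 1(b) and the construction.

For any pair of coordinates in Lemma 2, let $\nu_+$ and $\nu_-$ be its laws under the two signs. If the sign has mean $z$, the law of the pair is $\nu_z=\frac{1+z}2\nu_++\frac{1-z}2\nu_-$. Identifying laws with densities, we have

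$$\mathrm{Hel}^2(\nu_z,\nu_0)\le\int\frac{(\nu_z-\nu_0)^2}{\nu_0}=z^2\int\frac{(\nu_+-\nu_-)^2}{2(\nu_++\nu_-)}\le z^2\,\mathrm{Hel}^2(\nu_+,\nu_-). \tag{16}$$

The triangle inequality then gives $\mathrm{Hel}^2(\nu_z,\nu_{-z})\le4z^2\,\mathrm{Hel}^2(\nu_+,\nu_-)$. We now compare the two conditional laws at a context $x$.

- For $i=1$, they coincide.
- For $i=2$, they coincide unless $\tau_x=L+1$. In that case Lemma 2(a) identifies them as $\nu_{-\zeta_x}$ and $\nu_{\zeta_x}$ for the pair $(A_1,A_2)$. Here $\epsilon=\theta\epsilon_{\tau_x}$.
- For $i\ge3$, they are $\nu_{\zeta_x}$ and $\nu_0$ for one of the pairs $(A_2,A_3)$, $(A_3,A_0)$, $(A_2,A_2)$ and $(A_0,A_0)$. The last two are functions of the first two, respectively.

In every case, Lemma 2(c) bounds $\mathrm{Hel}^2$ at $x$ by $96a^2\zeta_x^2/(\theta\epsilon_{\tau_x})$. Now apply subadditivity, Jensen's inequality and Lemma 1(c). The total variation distance between the two laws of $(\mathcal D,\pi_{i-1},\pi_i)$ is at most

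$$\Pr(\mathcal E^c)+\Big(\frac{96\,Ca^2\kappa^2T\eta}\theta\Big)^{1/2}=o(1)+\sigma\sqrt{96C/\theta}. \tag{17}$$

The equality uses $a\kappa=\sigma T^{-b}$ and $T\eta=T^{2b}$.

**Step 5: Conclusion.** Combine (15), (17) and Steps 2 and 3. On some regular instance with gap at least $\Delta$, the rule fails with probability at least

$$\frac1{2L+2}-15K\theta-\sigma\sqrt{96C/\theta}-o(1).$$

The $o(1)$ term does not depend on the rule. Choose $\theta$ small, and then $\sigma\le\theta/(4m)$ small, so that this expression exceeds $1/(2L+3)$ for large $T$. By (5), this choice also ensures $\kappa m\le1/4$, as Lemma 1 requires. Finally, $\Delta\ge s^2\sigma T^{-b}/8$, so we may take $c=s^2\sigma/8$. The number of contexts is $G+M=O(T^{1/2+b})$. ∎

### E: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* For $\beta<\beta^*$, apply Lemma 3 and Chebyshev's inequality.

Now let $\beta^*<\beta<1/2$, so that $0<\delta<1$. The difference $\beta-\beta_L$ has the same sign as $\delta-1/(L+1)$.

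For the lower bound, take $L=\lfloor1/\delta\rfloor$. Then $\beta>\max\{\beta_L,\beta_\Pi\}$. Since $R_T$ is nonincreasing, Theorem 1 gives

$$\liminf_T R_T(T^{-\beta})\ge\frac1{2L+3}\ge\frac\delta5.$$

The upper bound is trivial if $\delta>1/3$. Otherwise take $L=\lceil1/\delta\rceil-2\ge1$, so that $\beta<\beta_L$. Lemma 4 gives

$$\limsup_TR_T(T^{-\beta})\le\frac1L\le\frac\delta{1-2\delta}\le3\delta.\qquad∎$$

*Proof of Corollary 1.* Lemma 3 gives the upper bound. If sorting by $\widehat Q$ fails on a pair with gap at least $\Delta$, then the estimated difference is wrong by at least $\Delta$. For every $L$, Theorem 1 therefore bounds the root mean squared error below by a constant times $T^{-\max\{\beta_L,\beta_\Pi\}}$. These exponents decrease to $\beta^*$ as $L\to\infty$. If $\beta_\Pi>(1-\alpha)/2$, they equal $\beta_\Pi$ for some finite $L$. ∎

## References

Agarwal A, Basu S, Schnabel T, Joachims T (2017) Effective evaluation using logged bandit feedback from multiple loggers. *Proceedings of KDD*.

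Bibaut A, Dimakopoulou M, Kallus N, Chambaz A, van der Laan M (2021) Post-contextual-bandit inference. *Advances in Neural Information Processing Systems* 34.

Bickel PJ, Ritov Y (2003) Nonparametric estimators which can be "plugged-in". *Annals of Statistics* 31(4).

Brown BM, Hettmansperger TP (2002) Kruskal–Wallis, multiple comparisons and Efron dice. *Australian & New Zealand Journal of Statistics* 44(4).

Fey M, Clarke KA (2011) Consistency of choice in nonparametric multiple comparisons. Manuscript, University of Rochester.

Hadad V, Hirshberg DA, Zhan R, Wager S, Athey S (2021) Confidence intervals for policy evaluation in adaptive experiments. *Proceedings of the National Academy of Sciences* 118(15).

Jeunen O, Ustimenko A (2024) Δ-OPE: Off-policy estimation with pairs of policies. *Proceedings of RecSys*. arXiv:2405.10024.

Kallus N, Saito Y, Uehara M (2021) Optimal off-policy evaluation from multiple logging policies. *Proceedings of ICML*.

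Khamaru K, Deshpande Y, Lattimore T, Mackey L, Wainwright MJ (2021) Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Lee J, Ma C (2024) Off-policy estimation with adaptively collected data: the power of online learning. arXiv:2411.12786.

Lin L, Ying M, Ghosh S, Khamaru K, Zhang CH (2023) Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.

Luedtke AR, van der Laan MJ (2016) Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44(2).

[RI] *Retrospective Inference for Stochastic Contextual Bandits*. Manuscript.

Shen Z, Zenati H, Kallus N, Gretton A, Khamaru K, Bibaut A (2026) Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer).

Veach E, Guibas LJ (1995) Optimally combining sampling techniques for Monte Carlo rendering. *Proceedings of SIGGRAPH*.

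Wang YX, Agarwal A, Dudík M (2017) Optimal and adaptive off-policy evaluation in contextual bandits. *Proceedings of ICML*. arXiv:1612.01205.

Whitehouse J, Brunskill E, Syrgkanis V (2026) Inference on the value of policy improvement in adaptive experiments. arXiv:2610.15789.

Zhan R, Hadad V, Hirshberg DA, Athey S (2021) Off-policy evaluation via adaptive weighting with data from contextual bandits. *Proceedings of KDD*. arXiv:2106.02029.

Zhan R, Ren Z, Athey S, Zhou Z (2024) Policy learning with adaptively collected data. *Management Science* 70(8).
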